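\documentclass[a4paper,12pt]{amsart}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage[inline]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Meas}{\mathcal M(\R^d)}
\newcommand{\half}{\mathcal H}
\newcommand{\tang}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Halfspace Depth and Point Contamination]{Reconstruction of Measures with Point Contamination from Halfspace Depth}
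\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Measures with finitely many atoms are determined by their halfspace depth, and so are sufficiently regular distributions with smooth depth contours. We study sums of the two. Let $\lambda$ be a symmetric measure in $\R^d$, $d\ge2$, with a regular light-tailed density and smooth depth contours, for instance a Gaussian measure. We prove that the sum of $\lambda$ and fewer than $d$ point masses is always determined by its depth among all finite Borel measures. This settles a case left open by Laketa and Nagy. In contrast, for each $n\ge d$ and almost every choice of $n$ point masses, the depth of the sum does not determine even its support. The same depth belongs to a measure whose support has zero volume inside a ball where $\lambda$ has positive density. For small contamination, with atoms in non-degenerate position in the interior of the support of $\lambda$, we find a necessary and sufficient condition for the sum to be determined. Finally, for every regular light-tailed density, symmetric or not, $d$ suitably placed atoms of arbitrarily small mass make the support unrecoverable.
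\end{abstract}

\maketitle

\section{The Depth Characterization Problem under Contamination}

Let $\Meas$ be the set of finite Borel measures in $\R^d$, where $d\ge 2$ throughout. Denote by $\half$ the set of closed halfspaces, and by $\half(x)$ the set of those whose boundary passes through $x\in\R^d$. The \emph{halfspace depth} \cite{Tukey,DG} of $x$ with respect to $\mu\in\Meas$ is
\[
D(x;\mu)=\inf_{H\in\half(x)}\mu(H).
\]
We say that $\mu$ is \emph{characterized by its depth} if no other measure in $\Meas$ has the same depth at all points of $\R^d$.

Not all measures have this property, as Nagy \cite{Nagy} showed using heavy-tailed distributions. The classical positive results are of two kinds. The first concerns \emph{finitely atomic} measures, that is, finite sums of point masses \cite{SR,Koshevoy,LNatomic}. The second concerns distributions with smooth depth contours \cite{KZ} or, more generally, with all Dupin floating bodies \cite{NSW}.

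Neither covers the sum of a measure of the first kind and a measure of the second kind. Such sums are basic objects of robust statistics: a Gaussian distribution contaminated by point masses is the simplest instance of Huber's model \cite{Huber}. Laketa and Nagy \cite{LNpartial} asked how much the depth of a general measure reveals about its support and its atoms. Their leading example is the uniform distribution on a disk with one added atom. They recover the atom from the depth, and leave open whether the depth determines the whole measure.

We answer that question, and show that the answer changes as soon as a second atom is added. Consider $\mu=\lambda+\rho$, where $\rho$ is finitely atomic and $\lambda$ is \emph{round}. The latter means that $\lambda$ is symmetric about the origin, has a regular light-tailed density, and has smooth depth contours. Centered Gaussian measures and uniform measures on centered balls are round. We prove that
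\begin{enumerate}[label=(\roman*)]
\item the depth determines $\mu$ outside the convex hull of the atoms and the origin;
\item with fewer than $d$ atoms, $\mu$ is always characterized by its depth;
\item with $d$ or more atoms, for almost all locations and weights, the depth does not determine even the support of $\mu$;
\item if the atoms lie in the interior of the support of $\lambda$ and satisfy a non-degeneracy condition, then for small $\varepsilon>0$ the measure $\lambda+\varepsilon\rho$ is characterized exactly when $\rho$ has a covering property at the origin.
\end{enumerate}
In this model, failure of the characterization is therefore the typical case, although the tails are light and may even vanish. We also show that, without any symmetry, $d$ suitably placed atoms of arbitrarily small mass have the same effect on every regular light-tailed density.

Section~\ref{sec:prelim} contains the definitions and the tools taken from the literature. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. The longer proofs are collected in the Appendix.

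\section{Preliminaries: Regular Measures and Tangent Halfspaces}\label{sec:prelim}

\subsubsection*{Notations.}
The interior, closure, boundary, convex hull and Lebesgue measure of a set are denoted by $\intr$, $\cl$, $\bd$, $\conv$ and $\vol$. The closed ball with center $z$ and radius $r$ is $B(z,r)$. We identify the halfspace $\{y\colon\ip yu\ge p\}$, $|u|=1$, with the pair $(u,p)$, which makes $\half$ a $d$-dimensional manifold. For $E\subseteq\R^d$ put $\half(E)=\bigcup_{x\in E}\half(x)$. This set is compact if $E$ is compact. A halfspace $H$ \emph{touches} a set $K$ if $H\cap K\neq\emptyset$ and $\intr(H)\cap K=\emptyset$.

A halfspace $H\in\half(x)$ is \emph{minimizing} for $\mu$ at $x$ if $\mu(H)=D(x;\mu)$. The \emph{central regions} $D_\alpha(\mu)=\{x\colon D(x;\mu)\ge\alpha\}$ are closed and convex, and compact for $\alpha>0$. In particular, the depth is upper semicontinuous. We often use that $D(x;\mu)\le\mu(H)$ for all $x\in H$, and that $H\mapsto\mu(\intr(H))$ is lower semicontinuous.

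\subsection{Three known results}
A \emph{flag halfspace} at $x$ is a set $x+F_0$, where $F_0$ consists of the zero vector and all vectors whose first non-zero coordinate, in some fixed orthonormal basis, is positive.

\begin{lemma}\label{lem:known}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item\label{k:flag} {\rm\cite[Theorem~1]{PLN}} For $\mu\in\Meas$, the depth $D(x;\mu)$ is the minimum of $\mu(F)$ over all flag halfspaces $F$ at $x$, and this minimum is attained.
\item\label{k:center} {\rm(Centerpoint theorem \cite{Rado})} Each $\mu\in\Meas$ has a point of depth at least $\mu(\R^d)/(d+1)$.
\item\label{k:helg} {\rm(Support theorem \cite{Helgason}, \cite[Theorem~B]{BL})} Let $K$ be compact and convex, and let $\sigma$ be a finite signed measure with $|\sigma|(\{|y|>r\})=O(r^{-k})$ as $r\to\infty$, for every $k$. If $\sigma(H)=0$ for all $H\in\half$ disjoint from $K$, then $\sigma$ vanishes outside $K$.
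\end{enumerate}
\end{lemma}

If $\mu\neq0$ is carried by a closed convex set, the point in part~\ref{k:center} lies in that set, because its depth is positive.

\subsection{Regular and round measures}
We call $\lambda\in\Meas$ \emph{regular} if the following two conditions hold.
\begin{enumerate}[label=(R$_{\arabic*}$)]
\item\label{R1} The measure $\lambda$ has a density $f$ that is continuous and positive on a non-empty open convex set $G$ and vanishes outside $G$. For every $k$, the function $(1+|y|)^kf(y)$ is bounded.
\item\label{R2} The centroid
\[
c(H)=\frac1{R(H)}\int_{\bd(H)}yf(y)\,dy,\qquad\text{where}\quad R(H)=\int_{\bd(H)}f(y)\,dy,
\]
is a locally Lipschitz function of $H\in\half(G)$.
\end{enumerate}
Note that $c(H)\in G\cap\bd(H)$. If $f\in C^1(\R^d)$ satisfies \ref{R1} and its gradient also decays faster than any power, then \ref{R2} follows by differentiation under the integral sign. All finite mixtures of non-degenerate Gaussian measures are thus regular. We write $m=\lambda(\R^d)/2$.

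A regular measure is \emph{round} if $f$ is even and each region $D_\alpha(\lambda)$, $0<\alpha<m$, has exactly one supporting hyperplane at each boundary point. Every spherically symmetric density satisfying \ref{R1} is round: its central regions are balls, and $c(H)$ is the point of $\bd(H)$ nearest to the origin. By a linear change of variables, all centered elliptical densities satisfying \ref{R1} are round.

The next two lemmas are versions of classical facts about floating bodies that go back to Dupin; see \cite{NSW,KZ}. Their short proofs are in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:der}
Let $\lambda$ be regular. The function $\Lambda(\ell)=\lambda(\{\ell\ge0\})$ is continuously differentiable on the set of non-constant affine functions $\ell$ that vanish somewhere in $G$. If $|\nabla\ell|=1$ and $H=\{\ell\ge0\}$, its derivative at $\ell$ in the direction of an affine function $k$ is $R(H)\,k(c(H))$.
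\end{lemma}

\begin{lemma}\label{lem:tangent}
Let $\lambda$ be round, $x\in G\setminus\{0\}$ and $\alpha=D(x;\lambda)$. Then $\lambda$ has a unique minimizing halfspace $T(x)$ at $x$, and $T(x)$ is the only member of $\half(x)$ that touches $D_\alpha(\lambda)$. The map $T$ is a homeomorphism of $G\setminus\{0\}$ onto the open set
\[
\tang=\{H\in\half(G)\colon 0\notin H\},
\]
and its inverse is $c$.
\end{lemma}

\section{Main Results}\label{sec:main}

Our negative results take a strong form. We say that $\mu$ \emph{can be hollowed} in an open set $\Omega$ if there exists $\nu\in\Meas$ such that
\begin{itemize}
\item $D(x;\nu)=D(x;\mu)$ for all $x\in\R^d$;
\item $\nu$ and $\mu$ have the same total mass and the same atomic part, and they coincide outside $\cl(\Omega)$;
\item $\vol(\supp(\nu)\cap\Omega)=0$.
\end{itemize}
If $\Omega\ne\emptyset$ is contained in the support of $\mu$, the depth then determines neither $\mu$ nor its support. Since the total mass is preserved, after normalization the same is true within the class of probability measures.

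From now on, $\rho\ne0$ is a finitely atomic measure and $A$ is its set of atoms. For a unit vector $u$ put
\[
q(u)=\rho(\{y\colon\ip yu>0\}),\qquad q_0=\min_{|u|=1}q(u),\qquad U=\{u\colon q(u)=q_0\}.
\]
We call $\rho$ \emph{balanced} if the halfspaces $\{y\colon\ip yu\ge0\}$, $u\in U$, cover $\R^d$. Equivalently, no $z$ satisfies $\ip zu<0$ for all $u\in U$. Our non-degeneracy condition is
\begin{equation}\tag{N}\label{N}
\text{the origin is not in the convex hull of $d$ or fewer points of $A$.}
\end{equation}
Under \eqref{N} we have $q_0=D(0;\rho)$, and being balanced is the covering property known from the ray basis theorem for the halfspace median \cite{RR,LNray}.

\begin{theorem}\label{thm:main}
Let $\lambda$ be round, let $\rho$ be finitely atomic, and put $\mu=\lambda+\rho$.
\begin{enumerate}[label=(\roman*)]
\item\label{m:out} Every $\nu\in\Meas$ with the same depth as $\mu$ coincides with $\mu$ outside $K=\conv(A\cup\{0\})$.
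\item\label{m:few} If $A$ does not span $\R^d$ linearly, in particular if $\rho$ has fewer than $d$ atoms, then $\mu$ is characterized by its depth.
\item\label{m:neg} If \eqref{N} holds and $\rho$ is not balanced, then $\mu$ can be hollowed in some open ball contained in $G$.
\item\label{m:bal} If $\rho$ is balanced and $A\subset G$, then $\lambda+\varepsilon\rho$ is characterized by its depth for all sufficiently small $\varepsilon>0$.
\end{enumerate}
\end{theorem}

Multiplying $\rho$ by a positive constant does not change $U$. If \eqref{N} holds and $A\subset G$, parts~\ref{m:neg} and~\ref{m:bal} therefore give an exact alternative. For balanced $\rho$, the measure $\lambda+\varepsilon\rho$ is characterized for all small $\varepsilon>0$. For any other $\rho$, it is characterized for no $\varepsilon>0$. With at least $d$ atoms, the second case is the typical one.

\begin{corollary}\label{cor}
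Let $\lambda$ be round and $\mu=\lambda+\sum_{i=1}^nw_i\delta_{a_i}$, with distinct points $a_i$ and weights $w_i>0$.
\begin{enumerate}[label=(\roman*)]
\item\label{c:side} If $0\notin\conv\{a_1,\dots,a_n\}$, then $\mu$ is characterized by its depth if and only if $a_1,\dots,a_n$ do not span $\R^d$.
\item\label{c:gen} Let $n\ge d$. If any $d$ of the points $a_i$ are linearly independent and the $2^n$ subset sums of the weights are distinct, then $\mu$ can be hollowed in an open ball contained in $G$. These conditions hold on an open set of locations and weights of full Lebesgue measure.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}\ref{m:few} we may assume that $A$ spans $\R^d$. In both cases \eqref{N} holds, and the set $S=\{a\in A\colon\ip au>0\}$ is the same for all $u\in U$. Indeed, $S$ is empty in case~\ref{c:side}, and it is determined by its mass $q_0$ in case~\ref{c:gen}. The vector $z=\sum_{a\in A\setminus S}a-\sum_{a\in S}a$ satisfies $\ip zu=-\sum_{a\in A}|\ip au|<0$ for all $u\in U$. Hence Theorem~\ref{thm:main}\ref{m:neg} applies.
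\end{proof}

If we are allowed to choose the atoms, neither symmetry nor smoothness of the depth contours is needed.

\begin{theorem}\label{thm:asym}
Let $\lambda$ be regular. For almost every $z\in G$ and every $\varepsilon>0$ there is a measure $\rho$ consisting of $d$ atoms in $B(z,\varepsilon)$, of total mass less than $\varepsilon$, such that $\lambda+\rho$ can be hollowed in an open ball centered at $z$.
\end{theorem}

Both negative results follow from one criterion.

\begin{proposition}\label{prop}
Let $\lambda$ be regular, let $\rho$ be finitely atomic, and put $\mu=\lambda+\rho$. Let $\Omega\subseteq G$ be non-empty, bounded, open and convex. If
\begin{equation}\label{P}
\mu(\intr(H))>D(c(H);\mu)
\end{equation}
for all $H\in\half(\Omega)$, then $\mu$ can be hollowed in $\Omega$. If \eqref{P} holds for all $H\in\half(z)$, where $z\in G$, then $\mu$ can be hollowed in every sufficiently small open ball centered at $z$.
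\end{proposition}

The idea is as follows. By Lemma~\ref{lem:der}, a halfspace with no atom on its boundary can be minimizing only at its centroid. Under \eqref{P}, every minimizing halfspace that cuts $\Omega$ thus has an atom on its boundary. The depth sees $\Omega$ only through the central projections from finitely many points, and we can move mass inside $\Omega$ without changing those projections.

\section{Examples}\label{sec:examples}

\begin{example}
Let $\lambda$ be the uniform distribution on the disk $B(0,2)\subset\R^2$, and let $\mu=\lambda+w\,\delta_{(1,1)}$. This is the measure from \cite[Example~1]{LNpartial}. By Theorem~\ref{thm:main}\ref{m:few}, it is characterized by its depth for every $w>0$. Now add a second atom, of any positive mass, anywhere off the line through the origin and $(1,1)$. By Corollary~\ref{cor}\ref{c:side}, the new measure is not characterized by its depth.
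\end{example}

\begin{example}
The hidden region can be large. Let $\lambda$ be round and spherically symmetric, let $A$ span $\R^d$, and suppose that $0\notin\conv(A)$. Take $r>0$ such that
\[
\{|y|<r\}\subseteq G,\qquad r\le\dist(0,\conv(A)),\qquad\lambda(\{|y_1|<r\})\le w:=\min_{a\in A}\rho(\{a\}).
\]
We claim that $\mu=\lambda+\rho$ can be hollowed in $\Omega=\intr(K)\cap\{|y|<r\}$.

For $H\in\half(\Omega)$, the point $x=c(H)$ satisfies $|x|<r$, so $x\notin\conv(A)$. If $0\in\intr(H)$, then \eqref{P} holds by Lemma~\ref{lem:tilt}\ref{t:inner} in the Appendix. Otherwise $\intr(H)$ contains an atom, because it meets $K$. Choose $H'\in\half(x)$ disjoint from $A$. Then
\[
D(x;\mu)\le\lambda(H')\le\lambda(\{y_1\ge-|x|\})<\lambda(\{y_1\ge|x|\})+w\le\mu(\intr(H)),
\]
and Proposition~\ref{prop} applies.

For the uniform distribution on $B(0,2)\subset\R^2$ with unit atoms at $(2,\pm M)$, $M>0$, we may take $r=2$. Then $\Omega$ is the whole open sector of the disk inside $K$. The measure is determined outside $K$ and can be hollowed in the entire sector, so Theorem~\ref{thm:main}\ref{m:out} is sharp. As $M\to\infty$, the sector fills half of the disk.
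\end{example}

\begin{example}
Let $\lambda$ be the standard Gaussian measure, and let $\rho$ give equal masses to the $d+1$ vertices of a regular simplex centered at the origin. The directions of the vertices belong to $U$ and sum to zero, so $\rho$ is balanced. Hence $\lambda+\varepsilon\rho$ is characterized by its depth for small $\varepsilon$. If one of the weights is decreased, however slightly, the argument of Corollary~\ref{cor} applies with $S$ the lightest vertex. The characterization then fails for every $\varepsilon>0$.
\end{example}

\begin{example}
Let $\lambda$ be round, and let $\rho_n$ be the empirical measure of a random sample from an absolutely continuous distribution $\pi$. Suppose that the origin does not maximize $D(\cdot;\pi)$. Since this function is continuous, there is a basis $z_1,\dots,z_d$ of $\R^d$ with $D(z_i;\pi)>D(0;\pi)$. By the consistency of the sample depth \cite{DG}, almost surely $D(z_i;\rho_n)>D(0;\rho_n)\ge q_0$ for all large $n$. Then $\ip{z_i}u\le0$ for all $u\in U$, and so $\ip{\sum_iz_i}u<0$. Condition \eqref{N} holds almost surely. Thus, almost surely, for all large $n$ and all $\varepsilon\in(0,1)$, the depth of $(1-\varepsilon)\lambda+\varepsilon\rho_n$ does not determine its support.
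\end{example}

\section{Conclusion}

For a round measure with added point masses, $d$ is the exact number of atoms at which the depth characterization breaks down. Below it the depth determines the measure. From it on, the depth typically does not determine the support, however small the contamination is. A method that uses only the population depth function cannot tell such a measure from its hollowed version.

Theorem~\ref{thm:main} does not decide every configuration. For atoms that span $\R^d$, it leaves open balanced contamination that is large or has atoms outside $G$, and unbalanced contamination that violates \eqref{N}. For each number of atoms, these cases form a Lebesgue null set of locations and weights.

\appendix

\section{Proofs of Lemmas~\ref{lem:der} and~\ref{lem:tangent}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
Choose orthonormal coordinates $y=(w,t)\in\R^{d-1}\times\R$ in which the given halfspace has inner normal $(0,1)$. Nearby halfspaces have the form $\{t\ge p+\ip\gamma w\}$. A hyperplane that meets the open convex set $G$ intersects $\bd(G)$ in a set of $(d-1)$-dimensional measure zero. By dominated convergence, the mass of the halfspace has the continuous partial derivatives
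\[
-\int f(w,p+\ip\gamma w)\,dw\qquad\text{and}\qquad-\int w\,f(w,p+\ip\gamma w)\,dw
\]
in $p$ and $\gamma$. At $\gamma=0$, the chain rule gives the derivative $\int_{\bd(H)}kf=R(H)\,k(c(H))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
The mass $\lambda(H)$ is continuous in $H$. Hence the depth of $\lambda$ is continuous and minimizing halfspaces exist. The depth is $m$ at the origin, lies in $(0,m)$ on $G\setminus\{0\}$, and is zero outside $G$.

Let $H$ be minimizing at $x$. Translating $H$ into its interior strictly decreases its mass, so all points of $\intr(H)$ have depth less than $\alpha$. Thus $H$ touches $D_\alpha(\lambda)$ at $x$. This region has the origin in its interior and a single supporting hyperplane at $x$. So $H$ is the only touching halfspace in $\half(x)$, and hence the only minimizing one. Since $\lambda(H)<m$, we have $H\in\tang$. By minimality and Lemma~\ref{lem:der}, $k(c(H))=0$ for all affine $k$ with $k(x)=0$. Therefore $c(H)=x$.

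Conversely, let $H\in\tang$ and $\alpha=\lambda(H)\in(0,m)$. A translate of $H$ touches $D_\alpha(\lambda)$ at a point $x$ of depth $\alpha$. That translate is $T(x)$ and has mass $\alpha$, so it equals $H$. Finally, $T$ is continuous by uniqueness and compactness.
\end{proof}

\section{Proof of Parts~\ref{m:out} and~\ref{m:few} of Theorem~\ref{thm:main}}

The first lemma extends the characterization of finitely atomic measures. The shift of a flag halfspace at the end of its proof comes from \cite{LNpartial}.

\begin{lemma}\label{lem:compare}
Let $\mu,\nu\in\Meas$ have the same depth. If the negative part of $\nu-\mu$ is carried by a finite set, then $\mu=\nu$.
\end{lemma}

\begin{proof}
Write $D$ for the common depth and $\sigma=\nu-\mu$. Let $\alpha$ be the smallest depth of a point $a$ with $\sigma(\{a\})<0$, and put $\alpha=\infty$ if there is no such point. On the open set $W=\{D<\alpha\}$ the measure $\sigma$ is non-negative.

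Suppose that $\sigma(B)>0$ for a closed ball $B\subset W$, and put $\eta=\sigma(B)/(d+1)$. By Lemma~\ref{lem:known}\ref{k:center}, some $x\in B$ satisfies $\sigma(B\cap H)\ge\eta$ for all $H\in\half(x)$. Choose $H\in\half(x)$ with $\nu(H)<\min\{\alpha,D(x)+\eta\}$. Then $H\subseteq W$, so $\mu(H)\le\nu(H)-\eta<D(x)$, which is impossible. Hence $\sigma$ vanishes on $W$. If $\alpha=\infty$, we are done.

Otherwise take $a$ with $D(a)=\alpha$ and $\sigma(\{a\})<0$, so that $\mu(\{a\})>0$. Let $F$ be a flag halfspace at $a$ with $\mu(F)=\alpha$. For $y\in F\setminus\{a\}$, the flag halfspace $F+(y-a)$ is contained in $F\setminus\{a\}$, and so $D(y)<\alpha$. Thus $F\setminus\{a\}\subseteq W$, and $\nu(F)=\alpha+\sigma(\{a\})<D(a)$. This contradicts Lemma~\ref{lem:known}\ref{k:flag}.
\end{proof}

Let $\lambda$ be round and $\mu=\lambda+\rho$. We call $H\in\tang$ \emph{free} for $\mu$ if $\bd(H)\cap A=\emptyset$ and $H$ is minimizing for $\mu$ at $c(H)$. The next lemma is a local form of the principle from \cite{KZ} that a smooth depth contour reveals the masses of its tangent halfspaces.

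\begin{lemma}\label{lem:free}
Let $\mathcal V$ be an open set of halfspaces that are free for $\mu$. If $\nu\in\Meas$ has the same depth as $\mu$, then $\nu(H)=\mu(H)$ for all $H\in\mathcal V$.
\end{lemma}

\begin{proof}
Let $H=T(x)\in\mathcal V$, $\alpha=\mu(H)=D(x;\mu)$ and $b=\rho(H)$. For $y$ near $x$, the halfspace $T(y)$ is free and contains the same atoms as $H$. Hence $D(y;\mu)=D(y;\lambda)+b$, and the convex sets $D_\alpha(\mu)$ and $D_{\alpha-b}(\lambda)$ agree near $x$. By Lemma~\ref{lem:tangent}, $H$ is the only member of $\half(x)$ that touches $D_\alpha(\mu)=D_\alpha(\nu)$.

Take $x_j\in\intr(H)$ with $x_j\to x$. As $D(x_j;\nu)<\alpha$, there are $H_j\in\half(x_j)$ with $\nu(H_j)<\alpha$. Each $H_j$ is disjoint from $D_\alpha(\nu)$, so every limit point of this sequence touches $D_\alpha(\nu)$ at $x$. Thus $H_j\to H$, and
\[
\nu(\intr(H))\le\alpha=\mu(H)=D(x;\nu)\le\nu(H).
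\]
The same holds for each slightly larger translate $H'$ of $H$, which gives $\nu(H)\le\nu(\intr(H'))\le\mu(H')$. Letting $H'$ decrease to $H$ finishes the proof.
\end{proof}

\begin{proof}[Proof of parts~\ref{m:out} and~\ref{m:few}]
Let $\nu$ have the same depth as $\mu$. Lemma~\ref{lem:known}\ref{k:center}, applied to the restriction of $\nu$ to $H\in\half$, gives
\begin{equation}\label{eq:tail}
\nu(H)\le(d+1)\sup_{x\in H}D(x;\nu)\le(d+1)\mu(H).
\end{equation}
The complement of a large cube is covered by $2d$ distant halfspaces. So $\nu(\{|y|>r\})$ decays faster than any power of $r$.

Let $H$ be disjoint from $K$. If $\mu(H)=0$, then $\nu(H)=0$ by \eqref{eq:tail}. Otherwise $H\in\tang$, and $H$ is free because
\[
D(c(H);\mu)\ge D(c(H);\lambda)=\lambda(H)=\mu(H).
\]
The members of $\tang$ disjoint from $K$ form an open set, so $\nu(H)=\mu(H)$ by Lemma~\ref{lem:free}. Part~\ref{m:out} now follows from Lemma~\ref{lem:known}\ref{k:helg}.

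If $A$ does not span $\R^d$, then $\lambda(K)=0$. The negative part of $\nu-\mu$ is carried by $K$ and bounded by $\mu$, so it is carried by $A$. Lemma~\ref{lem:compare} gives part~\ref{m:few}.
\end{proof}

\section{Proof of Proposition~\ref{prop}}

The function $H\mapsto\mu(\intr(H))-D(c(H);\mu)$ is lower semicontinuous on $\half(G)$, and $\half(z)$ is compact. The second claim of the proposition therefore follows from the first, which we now prove. Write $\tau(H)=\dist(A,\bd(H))$.

\subsection{The excess mass of a halfspace}

\begin{lemma}\label{lem:slack}
Suppose that \eqref{P} holds on $\half(E)$, where $E\subset G$ is compact. Then there is $\kappa_E>0$ such that
\[
\mu(H)-D(x;\mu)\ge\kappa_E\,\tau(H)\qquad\text{for all $H\in\half(E)$ and $x\in\bd(H)$.}
\]
\end{lemma}

\begin{proof}
By semicontinuity and compactness, there is $\eta>0$ such that $\mu(\intr(H))-D(x;\mu)\ge\eta$ whenever $H\in\half(E)$ and $|x-c(H)|\le\eta$. Since $\tau$ is bounded on $\half(E)$, this settles all such $x$. The case $\tau(H)=0$ is trivial.

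Now let $\tau(H)>0$, $c=c(H)$, $x\in\bd(H)$ and $|x-c|>\eta$. Write $H=\{\ell\ge0\}$ with $|\nabla\ell|=1$, and put
\[
k(y)=\frac{\ip{y-c}{x-c}}{|x-c|^2}-1.
\]
Then $k(x)=0$, $k(c)=-1$ and $|\nabla k|\le1/\eta$. As $H$ and $x$ vary, $\ell$ stays in a compact set, $k$ stays in a bounded set, and $R(H)$ is bounded away from zero. By Lemma~\ref{lem:der}, there are $s_0,\kappa>0$, independent of $H$ and $x$, such that
\[
\Lambda(\ell+sk)\le\Lambda(\ell)-\kappa s\qquad\text{for }0\le s\le s_0.
\]
Choose a constant $M$ larger than all the values $|k(a)|$, $a\in A$, and $\tau(H)/s_0$. Put $s=\tau(H)/M$. An atom $a\notin H$ has $\ell(a)\le-\tau(H)$, so it does not belong to $H'=\{\ell+sk\ge0\}\in\half(x)$. Hence $D(x;\mu)\le\mu(H')\le\mu(H)-\kappa\tau(H)/M$.
\end{proof}

\subsection{Perturbations that the atoms do not see}
For $a\in A$ let $J_a(y)=a+t(y-a)$ be the homothety with center $a$ and ratio $t>0$. It preserves every halfspace in $\half(a)$. We combine these maps into a signed configuration that cancels when viewed from each atom. Such configurations are called switching components in tomography; for non-uniqueness with finitely many point sources see \cite{HSSW,DGP}. We need a configuration with one dominant coefficient, and obtain it by a dimension count of the kind used by Tamari \cite{Tamari} for amenable groups.

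\begin{lemma}\label{lem:switch}
There are numbers $\omega_0=1$ and $\omega_1,\dots,\omega_N\in[-1/4,1/4]$, and words $g_0=\mathrm{id},g_1,\dots,g_N$ in the maps $J_a^{\pm1}$, $a\in A$, all chosen independently of $t$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The maps $g_i$ tend to the identity as $t\to1$. They are pairwise distinct for all $t\ne1$ close to $1$.
\item\label{s:est} Let $\beta$ be a measure on $\Omega$ with density at most $M$, and let $\sigma=\sum_i\omega_i(g_i)_*\beta$, where $(g_i)_*\beta$ is the image of $\beta$ under $g_i$. Then $\sigma(\R^d)=0$. Moreover, for $|t-1|\le1/2$,
\[
|\sigma(H)|\le CM\,|t-1|\,\tau(H)\qquad\text{for all }H\in\half,
\]
where $C$ does not depend on $t$, $\beta$, $M$ or $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $t$ as an indeterminate. The maps $J_a$ generate a group of formal maps $y\mapsto t^ky+v(t)$, where $k\in\mathbb Z$ and $v$ is a vector of Laurent polynomials. The translations form an abelian normal subgroup with abelian quotient. So the group is solvable, and hence amenable. By F{\o}lner's criterion \cite{Folner}, it has a finite subset $\Phi\neq\emptyset$ with
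\[
\sum_{a\in A}\#(J_a\Phi\setminus\Phi)\le\#\Phi/25.
\]
Each $J_a$ has infinite order, so every coset $\{J_a^kg\colon k\in\mathbb Z\}$ that meets $\Phi$ contains an element of $J_a\Phi\setminus\Phi$. Counted over all $a\in A$, there are thus at most $\#\Phi/25$ such cosets.

Let $\Pi$ be the orthogonal projection of $\R^\Phi$ onto the space of functions that sum to zero over each of these cosets. Write $\mathbf 1_g$ for the indicator of $g\in\Phi$. The codimension of that space equals $\sum_{g\in\Phi}\|\mathbf 1_g-\Pi\mathbf 1_g\|^2$ and is at most $\#\Phi/25$. Hence $\|\mathbf 1_g-\Pi\mathbf 1_g\|\le1/5$ for some $g$. The function $\Pi\mathbf 1_g$ is at least $4/5$ at $g$, and at most $1/5$ in absolute value elsewhere. Divide it by its value at $g$, and replace $\Phi$ by $\Phi g^{-1}$, which maps cosets to cosets. This gives the maps $g_i$ and the numbers $\omega_i$.

For $t=1$ all the generators are the identity. Distinct formal maps agree for only finitely many $t$. This proves the first claim.

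The numbers $\omega_i$ sum to zero, so $\sigma(\R^d)=0$. Let $H=\{\ell\ge0\}$ with $|\nabla\ell|=1$, and choose $a\in A$ with $|\ell(a)|=\tau(H)$. Since
\[
\ell(J_a^ky)=t^k\bigl(\ell(y)+(t^{-k}-1)\ell(a)\bigr),
\]
the halfspaces $J_a^{-k}(H)$ and $H$ differ by a slab of width $|t^{-k}-1|\,\tau(H)$. The measures $(g_j)_*\beta$ have uniformly bounded supports, and densities at most a constant times $M$. If $g_i=J_a^kg_j$ as formal maps, we thus have
\[
|(g_i)_*\beta(H)-(g_j)_*\beta(H)|=|(g_j)_*\beta(J_a^{-k}(H))-(g_j)_*\beta(H)|\le C'M|t-1|\,\tau(H).
\]
The estimate follows, because the $\omega_i$ sum to zero over each coset belonging to $a$.
\end{proof}

\subsection{Removing the mass}
Put $\theta=3^{-d-1}(N+1)^{-2}$, $f_0=f$ and $W_0=\Omega$. We construct bounded densities $f_n\ge0$ and open sets $W_n\subseteq W_{n-1}$ such that
\begin{enumerate}[label=(\alph*)]
\item $f_n=f$ outside $\Omega$, $f_n$ is continuous and positive on $W_n$, and $f_n=0$ almost everywhere on $\Omega\setminus W_n$;
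\item $\vol(\bd(W_n))=0$ and $\vol(W_n)\le(1-\theta)\vol(W_{n-1})$;
\item the signed measure $\sigma_n$ with density $f_n-f_{n-1}$ has total mass zero, and
\[
|\sigma_n(H)|\le2^{-n}\min\{1,\ \mu(H)-D(x;\mu)\}\qquad\text{for all $x\in\R^d$, $H\in\half(x)$.}
\]
\end{enumerate}

Suppose that $f_{n-1}$ and $W=W_{n-1}$ are given. The set $W$ is non-empty, since it carries the mass $\lambda(\Omega)$. Choose a compact set $S\subset W$ with $\vol(S)\ge\vol(W)/2$, a compact neighborhood $S'\subset W$ of $S$, and a compact convex set $E\subset\Omega$ with $S'\subset\intr(E)$. Fix $t\ne1$ so close to $1$ that Lemma~\ref{lem:switch} applies and the following hold:
\begin{itemize}
\item $g_i(S')\subset W\cap E$, and each $g_i^{-1}g_j$ has ratio at most $2$;
\item $f_{n-1}(y)/\det g_i\le2f_{n-1}(g_i(y))$ for $y\in S'$, where $\det g_i$ is the Jacobian;
\item $C(\sup f_{n-1})\,|t-1|\,\tau(H)\le2^{-n}\min\{1,\kappa_E\tau(H)\}$ for $H\in\half(E)$.
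\end{itemize}

Each map $g_i^{-1}g_j$, $i\ne j$, has at most one fixed point. Remove small open neighborhoods of these points from $S$, keeping $\vol(S)\ge\vol(W)/3$. For small $r>0$ and all $z\in S$ we then have $B(z,r)\subseteq S'$, and the balls $g_i(B(z,r))$, $0\le i\le N$, are pairwise disjoint.

Take a maximal set $Z\subseteq S$ for which all the balls $g_i(B(z,r))$, $z\in Z$, $0\le i\le N$, are pairwise disjoint. The set $Z$ is finite. Put $B=\bigcup_{z\in Z}B(z,r)$. By maximality, every point of $S$ is within distance $3r$ of some point $g_i^{-1}g_j(z)$, $z\in Z$. Hence $\vol(S)\le3^d(N+1)^2\vol(B)$, and so $\vol(B)\ge\theta\vol(W)$.

Let $\beta$ have density $f_{n-1}$ on $B$ and zero elsewhere. Define
\[
\sigma_n=-\sum_{i=0}^N\omega_i(g_i)_*\beta,\qquad W_n=W\setminus\Bigl(B\cup\bigcup_{i=1}^N\bd(g_i(B))\Bigr).
\]
The new density $f_n$ vanishes on $B$. On $g_i(B)$, $i\ge1$, it lies between $f_{n-1}/2$ and $3f_{n-1}/2$, because $|\omega_i|\le1/4$. Elsewhere it equals $f_{n-1}$. This gives (a) and (b). For $H\in\half(E)$, condition (c) follows from Lemmas~\ref{lem:switch}\ref{s:est} and~\ref{lem:slack}. Any other halfspace contains $E$ or is disjoint from it, and then $\sigma_n(H)=0$. The construction is complete.

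The measures $\nu_n=\mu+\sigma_1+\dots+\sigma_n$ are non-negative, have the same total mass as $\mu$, and equal $\mu$ outside the bounded set $\Omega$. A subsequence converges weakly to some $\nu\in\Meas$. This limit has the same total mass as $\mu$ and equals $\mu$ outside $\cl(\Omega)$. By (a), $\supp(\nu)\cap\Omega\subseteq A\cup\cl(W_n)$ for each $n$. By (b), this intersection has volume zero.

By (c), the series $\Sigma(H)=\sum_n\sigma_n(H)$ converges uniformly to a continuous function on $\half$. We have $\nu(H)=\mu(H)+\Sigma(H)$ whenever $\nu(\bd(H))=0$. Approximation by larger parallel halfspaces extends this to every $H$. Using (c) once more, we get
\[
D(x;\mu)\le\nu(H)\le2\mu(H)-D(x;\mu)\qquad\text{for all }H\in\half(x).
\]
Taking the infimum over $H\in\half(x)$ gives $D(x;\nu)=D(x;\mu)$.

Finally, the continuity of $\Sigma$ shows that $\mu$ and $\nu$ give the same mass to every hyperplane. Almost every hyperplane through a point $x$ carries no mass of $\mu+\nu$ outside $x$. So $\nu(\{x\})=\mu(\{x\})$, and the proposition is proved. \qed

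\section{Proofs of Part~\ref{m:neg} of Theorem~\ref{thm:main} and of Theorem~\ref{thm:asym}}

\begin{lemma}\label{lem:tilt}
Let $H\in\half(x)$ and $x\notin\conv(A\cap\bd(H))$.
\begin{enumerate}[label=(\roman*)]
\item\label{t:tilt} There is $H'\in\half(x)\setminus\{H\}$ with $\bd(H')\cap A=\emptyset$ and $H'\cap A=\intr(H)\cap A$.
\item\label{t:inner} If in addition $\lambda$ is round, $H\in\half(G)$, $0\in\intr(H)$ and $x=c(H)$, then $H$ satisfies \eqref{P} for $\mu=\lambda+\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be the inner normal of $H$. By separation inside $\bd(H)$, there is a unit vector $v\perp u$ with $\ip{a-x}v<0$ for all $a\in A\cap\bd(H)$. Take $H'$ with inner normal $u+sv$, where $s>0$ is small.

In part~\ref{t:inner}, the closure of the complement of $H$ is $T(x)$. Thus $H$ is the unique maximizer of $\lambda$ on $\half(x)$, and $D(x;\mu)\le\mu(H')<\mu(\intr(H))$.
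\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{m:neg}]
Choose $z$ with $\ip zu<0$ for all $u\in U$. By Proposition~\ref{prop}, it is enough to prove \eqref{P} on $\half(tz)$ for small $t>0$. Suppose that this fails. Then there are $t_j\downarrow0$ and $H_j\in\half(t_jz)$, with inner unit normals $u_j\to u$ and centroids $x_j$, such that
\begin{equation}\label{eq:fail}
\mu(\intr(H_j))\le D(x_j;\mu).
\end{equation}
Since $f$ is even, $c=0$ on $\half(0)$. Hence $x_j\to0$.

By \eqref{N} and Carath\'eodory's theorem, $0\notin\conv(A\cap L)$ for every hyperplane $L$. Lemma~\ref{lem:tilt}\ref{t:tilt} therefore gives a halfspace in $\half(0)$ of $\rho$-mass $q_0$ with no atom on its boundary. Translating it to $x_j$ shows that $\limsup D(x_j;\mu)\le m+q_0$. On the other hand, $\liminf\mu(\intr(H_j))\ge m+q(u)$. By \eqref{eq:fail}, $u\in U$.

For large $j$ we thus have $\ip z{u_j}<0$, which means that $0\in\intr(H_j)$. For large $j$ we also have $A\cap\bd(H_j)\subseteq u^\perp$ and $x_j\notin\conv(A\cap u^\perp)$. Now Lemma~\ref{lem:tilt}\ref{t:inner} contradicts \eqref{eq:fail}.
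\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
\emph{Choice of $z$.} By \ref{R1}, the one-dimensional marginals of $\lambda$ have uniformly bounded densities. So $D(\cdot;\lambda)$ is Lipschitz, and differentiable at almost every $z\in G$. Let $H$ be minimizing at such a point, with inner unit normal $e$. The function $y\mapsto\lambda(H+y-z)-D(y;\lambda)$ has a minimum at $z$, and hence $\nabla D(z;\lambda)=-R(H)e\ne0$. It follows that $H$ is unique and that $D(z;\lambda)<\sup D(\cdot;\lambda)\le m$.

The map $c$ is locally Lipschitz between manifolds of dimension $d$. By the area formula, for almost every $z$ the compact set $c^{-1}(z)\subseteq\half(z)$ is finite. Fix $z$ with both properties, and translate so that $z=0$. For $v\ne0$ put $\psi(v)=\lambda(\{y\colon\ip yv\ge0\})$.

\emph{Choice of the atoms.} Since $\psi(-e)=2m-\psi(e)>m$, we can fix $\delta\in(0,\varepsilon/d)$ such that $\psi(-e)>m+d\delta$ and
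\begin{enumerate}[label=(\alph*)]
\item $\psi(v)>\psi(e)+d\delta$ whenever $v\ne e$ is the inner unit normal of a halfspace with centroid $0$.
\end{enumerate}
Let the unit vectors $b_1,\dots,b_d$ be the vertices of a regular simplex in $e^\perp$ centered at $0$. Fix $\theta\in(0,1)$ so small that
\begin{enumerate}[label=(\alph*),start=2]
\item $\psi(e-2\theta b_i)<\psi(e)+\delta$ for all $i$;
\item $\psi(v)>m+d\delta$ for every unit vector $v$ with $\ip{b_i+\theta e}v\le0$ for all $i$.
\end{enumerate}
Condition (c) can be met because the vectors $v$ in question tend to $-e$ as $\theta\to0$. Let $\rho_r$ give mass $\delta$ to each of the points $r(b_i+\theta e)$. We show that for small $r>0$, the measure $\lambda+\rho_r$ satisfies \eqref{P} on $\half(0)$. Proposition~\ref{prop} then finishes the proof.

\emph{Verification.} Otherwise there are $r_j\downarrow0$ and $H_j\in\half(0)$, with inner unit normals $v_j\to v$ and centroids $x_j$, such that $\mu_j=\lambda+\rho_{r_j}$ satisfies
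\begin{equation}\label{eq:fail2}
\psi(v_j)\le\mu_j(\intr(H_j))\le D(x_j;\mu_j)\le D(x_j;\lambda)+d\delta\le m+d\delta.
\end{equation}
The points $x_j$ are bounded. By (c), each $\intr(H_j)$ contains an atom.

Suppose that $|x_j|/r_j\to\infty$ along a subsequence. The atoms have norm less than $2r_j$. So for large $j$, the halfspace in $\half(x_j)$ with inner normal $v_j+4r_jx_j/|x_j|^2$ contains no atom. Its $\lambda$-mass tends to $\psi(v)$, while $\liminf\mu_j(\intr(H_j))\ge\psi(v)+\delta$. This contradicts \eqref{eq:fail2}.

We may therefore assume that $x_j/r_j\to\xi$. Then $x_j\to0$, and the limit of $H_j$ has centroid $0$. By \eqref{eq:fail2}, $\psi(v)\le\psi(e)+d\delta$, so (a) gives $v=e$. Consequently $\xi\perp e$, the set $\intr(H_j)$ eventually contains all the atoms, and $\mu_j(\intr(H_j))\to\psi(e)+d\delta$. Choose $i$ with $\ip{b_i}\xi\le0$. Then
\[
\ip{b_i+\theta e-\xi}{e-2\theta b_i}=\theta-2\theta(1-\ip{b_i}\xi)\le-\theta.
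\]
For large $j$, the halfspace in $\half(x_j)$ with inner normal $e-2\theta b_i$ thus misses the $i$-th atom. By (b), $\limsup D(x_j;\mu_j)<\psi(e)+d\delta$. This again contradicts \eqref{eq:fail2}.
\end{proof}

\section{Proof of Part~\ref{m:bal} of Theorem~\ref{thm:main}}

We need a local support theorem. Its proof is the moment argument of Strichartz \cite{Strichartz}. We later combine it with a projective change of variables, as is done for measures in cones in \cite{BL}.

\begin{lemma}\label{lem:cyl}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item\label{y:cyl} Let $\sigma$ be a finite signed measure carried by a cylinder $\{(w,t)\in\R^{d-1}\times\R\colon|w|\le C\}$, and let $\Gamma\subseteq\R^{d-1}$ be open. Suppose that $\sigma(\{t+\ip\gamma w\ge p\})=0$ for all $\gamma\in\Gamma$ and $p>p_0$. Then $|\sigma|(\{t+\ip\gamma w>p_0\})=0$ for all $\gamma\in\Gamma$.
\item\label{y:touch} Let $\sigma\neq0$ be a compactly supported finite signed measure. If $H\mapsto\sigma(H)$ is constant near $H_0\in\half$, then $\bd(H_0)$ is not a supporting hyperplane of $\conv(\supp(\sigma))$.
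\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction on the degree of a monomial $P$ that
\[
\int P(w)\,\chi(t+\ip\gamma w)\,d\sigma=0\qquad\text{for all $\gamma\in\Gamma$ and $\chi\in C_c^\infty((p_0,\infty))$.}
\]
For $P=1$ this is the assumption. Differentiation in $\gamma_i$ gives $\int w_iP(w)\chi'(t+\ip\gamma w)\,d\sigma=0$. The image of the measure $w_iP(w)\,d\sigma$ under $t+\ip\gamma w$ is thus a multiple of the Lebesgue measure on $(p_0,\infty)$. Being finite, it vanishes there. This completes the induction, and part~\ref{y:cyl} follows from the Stone--Weierstrass theorem.

In part~\ref{y:touch}, $\sigma(\intr(H))$ is also constant near $H_0$, by approximation with smaller parallel halfspaces. So $\sigma(H)$ is constant near the closure of the complement of $H_0$ as well. If $\bd(H_0)$ were a supporting hyperplane, we could therefore assume that $H_0=\{t\ge0\}$ touches $\conv(\supp(\sigma))$. The constant is then zero. For small $\eta>0$, the assumption of part~\ref{y:cyl} holds with $p_0=-\eta$ and $\Gamma$ a small ball around $0$. So $\sigma$ vanishes on $\{t>-\eta\}$, a contradiction.
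\end{proof}

Let $\rho$ be balanced and $A\subset G$. Suppose that there are $\varepsilon_j\downarrow0$ and $\nu_j\ne\mu_j=\lambda+\varepsilon_j\rho$ such that $\nu_j$ and $\mu_j$ have the same depth. Let $\sigma_j$ be the restriction of $\nu_j-\mu_j$ to $\R^d\setminus A$, and put $K_j=\conv(\supp(\sigma_j))$. By part~\ref{m:out} of the theorem, $K_j\subseteq K\subset G$. Moreover,
\begin{equation}\label{eq:interior}
\intr(K_j)\ne\emptyset.
\end{equation}
Indeed, otherwise $\lambda(K_j)=0$, the negative part of $\nu_j-\mu_j$ is carried by $A$, and Lemma~\ref{lem:compare} gives $\nu_j=\mu_j$. Passing to a subsequence, we may assume that $K_j$ converges in the Hausdorff metric to a compact convex set $K_\infty\subseteq K$. We use three observations.

\begin{enumerate}[label=(O$_{\arabic*}$)]
\item\label{O1} Let $\mathcal V$ be an open set of halfspaces that are free for $\mu_j$. By Lemma~\ref{lem:free}, $\sigma_j(H)=-(\nu_j-\mu_j)(H\cap A)$ on $\mathcal V$, and this function is locally constant there. By Lemma~\ref{lem:cyl}\ref{y:touch}, no member of $\mathcal V$ is bounded by a supporting hyperplane of $K_j$.

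\item\label{O2} Let $\mathcal N$ be an open neighborhood of $H_0\in\tang$. By Lemma~\ref{lem:tangent} and compactness, there is $\eta>0$ such that $\lambda(H')\ge\lambda(H)+\eta$ for all $H$ close to $H_0$ and all $H'\in\half(c(H))\setminus\mathcal N$. For the other $H'\in\half(c(H))$ we still have $\lambda(H')\ge\lambda(H)$. Hence, once $\varepsilon_j\rho(\R^d)<\eta$, such a halfspace $H$ is free for $\mu_j$ provided that
\[
\bd(H)\cap A=\emptyset\quad\text{and}\quad\rho(H')\ge\rho(H)\ \text{ for all }H'\in\half(c(H))\cap\mathcal N.
\]

\item\label{O3} Apply \ref{O2} with $\mathcal N$ so small that the interiors of its members contain $\intr(H_0)\cap A$. We obtain an open neighborhood of $H_0$, independent of $j$, in which all $H$ with $H\cap A=\intr(H_0)\cap A$ are free for $\mu_j$, for all large $j$. These halfspaces form an open set.
\end{enumerate}

\smallskip\noindent
\textbf{Step I:} \emph{$K_\infty$ is a polytope with vertices in $A_0=A\cup\{0\}$.}
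Suppose that a supporting hyperplane of $K_\infty$ contains no point of $A_0$. It bounds some $H_0\in\tang$. By \ref{O3}, a fixed neighborhood of $H_0$ consists of free halfspaces for all large $j$. But $\bd(H_0)$ is a limit of supporting hyperplanes of the sets $K_j$, which contradicts \ref{O1}.

The support function $\varphi(u)=\max_{y\in K_\infty}\ip yu$ therefore always equals one of the numbers $\ip bu$, $b\in A_0$. These numbers are distinct on a dense open set of vectors $u$. On each component of that set, continuity gives $\varphi=\ip b\cdot$ for a single $b$, and $b=\nabla\varphi\in K_\infty$. Hence $K_\infty=\conv(A_0\cap K_\infty)$.

\smallskip\noindent
\textbf{Step II:} \emph{$K_\infty=\{0\}$.}
Suppose not, and let $a\ne0$ minimize $D(\cdot;\lambda)$ on $K_\infty$. Then $T(a)$ touches $K_\infty$. It is minimizing for $\lambda$ at every point of $K_\infty\cap T(a)$, so $K_\infty\cap T(a)=\{a\}$ by Lemma~\ref{lem:tangent}. Thus $a$ is a vertex of $K_\infty$, and $a\in A$. Let $e$ be the inner unit normal of $T(a)$. We write points as $y=a+w-he$ with $w\perp e$, so that $T(a)=\{h\le0\}$.

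For a unit vector $v$ close to $e$, the halfspace $\{y\colon\ip{y-a}v\ge0\}$ belongs to $\tang$ and touches the polytope $K_\infty$. Its small translates into its interior are covered by \ref{O3}. By \ref{O1}, $\ip{y-a}v\le0$ on $K_j$ for large $j$. Use this for finitely many $v$ whose positive hull has $e$ in its interior. We obtain $C>0$ such that
\begin{equation}\label{eq:cone}
K_j\subseteq\{|w|\le Ch\}\qquad\text{for all large }j.
\end{equation}

Next we find free halfspaces that contain $a$. For $\gamma\perp e$ and $s>0$ put
\[
H(\gamma,s)=\{h\le s(1+\ip\gamma w)\},\qquad L_\gamma=\{h=0,\ 1+\ip\gamma w\ge0\}.
\]
The set $L_\gamma$ is the trace of $H(\gamma,s)$ on $\{h=0\}$. Choose $\gamma_0$ that minimizes $\rho(L_\gamma)$. No atom in $\{h=0\}$ satisfies $1+\ip{\gamma_0}w=0$, since otherwise $2\gamma_0$ would give a smaller mass. Let $\Gamma$ be a small open ball in $e^\perp$ around $\gamma_0$. For $\gamma\in\Gamma$ and small $s$, there is no atom on the boundary of $H(\gamma,s)$, and
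\[
\rho(H(\gamma,s))=\rho(\intr(T(a)))+\rho(L_{\gamma_0}).
\]

The distance from $H(\gamma,s)$ to $T(a)$ is $O(s)$, uniformly in $\gamma\in\Gamma$. By \ref{R2}, the centroid $x=c(H(\gamma,s))$ satisfies $|x-a|\le C_1s$ for a constant $C_1>0$. Since $x\in\bd(H(\gamma,s))$, we also have $\ip{a-x}{e+s\gamma}=s$. If $|v-e|<1/(2C_1)$ and $s$ is small, then
\[
\ip{a-x}v\ge s-C_1s\,(|v-e|+s|\gamma|)>0.
\]
Let $\mathcal N$ consist of the halfspaces with such an inner unit normal $v$ whose interiors contain $\intr(T(a))\cap A$. Each $H'\in\half(x)\cap\mathcal N$ has $a$ in its interior, so its trace on $\{h=0\}$ is $L_{\gamma'}$ for some $\gamma'$. By the choice of $\gamma_0$, we get $\rho(H')\ge\rho(H(\gamma,s))$. By \ref{O2}, there is $s_0>0$ such that, for all large $j$, the halfspaces $H(\gamma,s)$ with $\gamma\in\Gamma$ and $0<s<s_0$ are free for $\mu_j$.

These halfspaces form a connected open set, so $\sigma_j$ is constant on it by \ref{O1}. By \eqref{eq:cone}, the sets $H(\gamma,s)\cap K_j$ lie in balls around $a$ whose radii tend to zero with $s$. As $|\sigma_j|(\{a\})=0$, the constant is zero.

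The measure $\sigma_j$ is carried by $\{h>0,\ |w|\le Ch\}$. The injective map $(w,h)\mapsto(w',t)=(w/h,1/h)$ sends this set into the cylinder $\{|w'|\le C\}$. It turns the inequality that defines $H(\gamma,s)$ into $t+\ip\gamma{w'}\ge1/s$. By Lemma~\ref{lem:cyl}\ref{y:cyl}, $\sigma_j$ vanishes on $\intr(H(\gamma_0,s_0))$. This open halfspace contains $a$ and is disjoint from $K_j$ for all large $j$. That contradicts $a\in K_\infty$.

\smallskip\noindent
\textbf{Step III:} \emph{The covering property.}
The function $H\mapsto\rho(\intr(H))$ is lower semicontinuous, takes finitely many values, and is at least $q_0$ on $\half(0)$. So there is $p_0>0$ such that
\begin{equation}\label{eq:q0}
\rho(\intr(H))\ge q_0\qquad\text{for all }H\in\half(B(0,p_0)).
\end{equation}
Since $c=0$ on $\half(0)$, there is $p_1\in(0,p_0)$ such that $B(0,p_1)\subset G$ and $|c(H)|<p_0$ for all $H\in\half(B(0,p_1))$.

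Let $u\in U$, $0<p<p_1$ and $H=\{y\colon\ip yu\ge p\}\in\tang$. Then $\rho(H)\le q(u)=q_0$. By \eqref{eq:q0}, $\rho(H)=q_0$ and there is no atom on $\bd(H)$. The same is true of all halfspaces near $H$. By \eqref{eq:q0} and Lemma~\ref{lem:tangent}, each of them is minimizing at its centroid for both $\rho$ and $\lambda$. They are therefore free for every $\mu_j$.

By Step~II, we can fix $j$ with $K_j\subset\{|y|<p_1\}$. Observation \ref{O1} gives $\ip yu\le0$ for all $y\in K_j$ and all $u\in U$. By \eqref{eq:interior}, $K_j$ has an interior point $z$, and this point satisfies $\ip zu<0$ for all $u\in U$. That is impossible, since $\rho$ is balanced. The proof of Theorem~\ref{thm:main} is complete. \qed

\begin{thebibliography}{99}

\bibitem{BL} J.~Boman and F.~Lindskog. Support theorems for the Radon transform and Cram\'er--Wold theorems. \emph{J. Theoret. Probab.}, 22:683--710, 2009.

\bibitem{DG} D.~L. Donoho and M.~Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.}, 20:1803--1827, 1992.

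\bibitem{DGP} P.~Dulio, R.~J. Gardner, and C.~Peri. Discrete point X-rays. \emph{Adv. in Appl. Math.}, 36:1--23, 2006.

\bibitem{Folner} E.~F{\o}lner. On groups with full Banach mean value. \emph{Math. Scand.}, 3:243--254, 1955.

\bibitem{HSSW} C.~Hamaker, K.~T. Smith, D.~C. Solmon, and S.~L. Wagner. The divergent beam X-ray transform. \emph{Rocky Mountain J. Math.}, 10:253--283, 1980.

\bibitem{Helgason} S.~Helgason. The Radon transform on Euclidean spaces, compact two-point homogeneous spaces and Grassmann manifolds. \emph{Acta Math.}, 113:153--180, 1965.

\bibitem{Huber} P.~J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35:73--101, 1964.

\bibitem{KZ} L.~Kong and Y.~Zuo. Smooth depth contours characterize the underlying distribution. \emph{J. Multivariate Anal.}, 101:2222--2226, 2010.

\bibitem{Koshevoy} G.~A. Koshevoy. The Tukey depth characterizes the atomic measure. \emph{J. Multivariate Anal.}, 83:360--364, 2002.

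\bibitem{LNatomic} P.~Laketa and S.~Nagy. Reconstruction of atomic measures from their halfspace depth. \emph{J. Multivariate Anal.}, 183:104727, 2021.

\bibitem{LNray} P.~Laketa and S.~Nagy. Halfspace depth for general measures: The ray basis theorem and its consequences. arXiv:2106.00616, 2021.

\bibitem{LNpartial} P.~Laketa and S.~Nagy. Partial reconstruction of measures from halfspace depth. arXiv:2208.03959, 2022.

\bibitem{Nagy} S.~Nagy. Halfspace depth does not characterize probability distributions. arXiv:1810.09207, 2018.

\bibitem{NSW} S.~Nagy, C.~Sch\"utt, and E.~M. Werner. Halfspace depth and floating body. \emph{Stat. Surv.}, 13:52--118, 2019.

\bibitem{PLN} D.~Pokorn\'y, P.~Laketa, and S.~Nagy. Another look at halfspace depth: Flag halfspaces with applications. arXiv:2209.11445, 2022.

\bibitem{Rado} R.~Rado. A theorem on general measure. \emph{J. London Math. Soc.}, 21:291--300, 1946.

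\bibitem{RR} P.~J. Rousseeuw and I.~Ruts. The depth function of a population distribution. \emph{Metrika}, 49:213--244, 1999.

\bibitem{Strichartz} R.~S. Strichartz. Radon inversion---variations on a theme. \emph{Amer. Math. Monthly}, 89:377--384, 420--423, 1982.

\bibitem{SR} A.~Struyf and P.~J. Rousseeuw. Halfspace depth and regression depth characterize the empirical distribution. \emph{J. Multivariate Anal.}, 69:135--153, 1999.

\bibitem{Tamari} D.~Tamari. A refined classification of semi-groups leading to generalized polynomial rings with a generalized degree concept. In \emph{Proceedings of the International Congress of Mathematicians}, Amsterdam, 1954.

\bibitem{Tukey} J.~W. Tukey. Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians (Vancouver, 1974)}, Vol.~2, pages 523--531, 1975.

\end{thebibliography}

\end{document}
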